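# A Sharp Approximation Threshold for Selecting Samples for Lifted COUNT Workloads

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A precomputed sample is useful only if it answers future aggregation queries accurately. Chaudhuri, Das and Narasayya posed the choice of such a sample as an optimization problem over a *lifted* workload with noise parameters δ and γ. For COUNT queries they solved it asymptotically within the class of stratified samples. We compete instead with *all* samples of k records with arbitrary scale factors, on relations and workloads of every size. Fix 0 ≤ γ ≤ ½ ≤ δ < 1 and let

$$\rho=\left(\sqrt{\delta\gamma}+\sqrt{(1-\delta)(1-\gamma)}\right)^{-2}.$$

For COUNT workloads, a deterministic polynomial-time algorithm finds k records whose mean squared relative error is within a factor ρ + ε of the optimum, and every factor below ρ is NP-hard. Storing βk records instead of k divides this threshold by β, for 1 ≤ β < ρ. For SUM over a positive column the same threshold holds, provided we may add a number of records logarithmic in the ratio of the largest to the smallest value.

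## 1 INTRODUCTION

Decision support systems often answer an aggregation query from a small stored sample in which each record carries a scale factor. Past queries indicate which records are worth storing, but future queries rarely repeat them exactly. Chaudhuri, Das and Narasayya [5] model this by *lifting* the workload: an incoming query keeps each record of a past query with probability δ and acquires each other record with probability γ. Their problem SAMP asks for k records that minimize the mean squared relative error (MSE) of such a query. Their principal result, Lemma 3 of [5], is an asymptotic formula for the MSE of a stratified sample on COUNT queries. Their algorithm STRAT minimizes this formula.

Three questions remain. First, the formula is a limit, and it needs a sampled record in every fundamental region (a maximal set of records that the workload does not distinguish). With q queries there can be $2^q$ regions. Second, it does not tell us how well SAMP can be solved efficiently. Third, STRAT is compared only with other stratified samples, and this restriction can be expensive.

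**Example 1.** Let γ = 0. Take q disjoint groups of N records each and k > q shared records. Query i counts group i together with the shared records, and the queries have equal weight. As N → ∞, every allocation of k records to the fundamental regions has MSE at least $(1-o(1))\,q(1-\delta)/(\delta k)$. The k shared records, suitably scaled, have MSE $(1+o(1))(1-\delta)/(\delta k)$. Thus STRAT loses a factor of q even when its formula is accurate. We verify these values in Section 4.

In this paper we compare against OPT(k), the least MSE of any sample of k scaled records. Fix δ < 1, γ, and constants α > 1 and β ≥ 1. We ask for error at most α·OPT(k) using βk records.

- For COUNT, this is possible in polynomial time if αβ > ρ (Theorem 1), and NP-hard if αβ < ρ (Theorem 3).
- For SUM over positive values, αβ > ρ suffices with $O(1+\log(y_{\max}/y_{\min}))$ additional records. With only k records we obtain the factor 1/(1−δ) + ε, however skewed the data (Theorem 2).

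For the setting δ = 0.9, γ = 0.01 used in the experiments of [5], ρ is about 5.96. None of our guarantees depends on the number of queries or regions.

Section 2 reviews related work and Section 3 states the problem. Section 4 derives the error of an arbitrary sample. We present the algorithm in Section 5 and the matching hardness result in Section 6, and summarize in Section 7.

## 2 RELATED WORK

The stratified approach of [5] is developed further in [6], and allocations for GROUP BY queries are optimized in [15]. Liberty, Lang and Shmakov [13] learn one sampling probability per record from the workload. In survey sampling, the bound of Godambe and Joshi [11] and the balanced designs of Deville and Tillé [8] concern unbiased estimation. All these results compare schemes within a restricted class, which excludes the better sample of Example 1.

Once the error is written as in Section 4, SAMP resembles sparse ridge regression, and we borrow tools from that area. Our convex program is a variant of the *perspective relaxation* [16,18]. We round it by the *pipage* method of Ageev and Sviridenko [1]. The closest algorithmic work is that of Yi and Li [19], who analyze pipage rounding for sparse ridge regression, and we claim no novelty for this general scheme. Askari, d'Aspremont and El Ghaoui [3] round without loss by adding about as many nonzeros as the rank of the data. Our Corollary 1 is the analogue of their result.

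Guarantees in terms of the restricted condition number [4] give no constant factor here, since that number can be of order k. Lin, Mirrokni and Woodruff [14] show, under a small-set expansion hypothesis, that the exponent in such guarantees is optimal. Our lower bound assumes only P ≠ NP and identifies an exact constant. Its gadget descends from Feige's partition systems [9], which were applied to sparse regression in [10].

To our knowledge, the constant ρ, the many-record rounding step that attains it (Lemma 6), and the matching reduction are new.

## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

The relation has records 1, …, n with aggregate values $y_j>0$. For COUNT, all $y_j=1$. The workload **W** lists sets of records $Q_1,\dots,Q_q$ with positive weights $w_i$ summing to 1. As in [5], a GROUP BY query is entered as one query per group.

A lifted query chooses i with probability $w_i$. It then selects each record j independently with probability $p_{ij}$, which is δ if $j\in Q_i$ and γ otherwise. We write $x\in\{0,1\}^n$ for the selection and $Y=\sum_j y_jx_j$ for the true answer.

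All inputs are rational. The constants 0 ≤ γ ≤ ½ ≤ δ < 1, α, β and ε are fixed, and O(·) may depend on them. Put $\sigma_\delta^2=\delta(1-\delta)$ and $\sigma_\gamma^2=\gamma(1-\gamma)$, and let $c_0$ be the least nonzero value among these two. Then

$$\rho=1+\frac{(\delta-\gamma)^2}{(\sigma_\delta+\sigma_\gamma)^2}.\tag{1}$$

Indeed, for $\delta=\sin^2a$ and $\gamma=\sin^2b$, both (1) and the expression in the abstract equal $1/\cos^2(a-b)$. In particular ρ ≤ 1/(1−δ), with equality exactly when γ = 0.

### 3.2 Error Metric

A *sample* is a vector $s\in\mathbb R^n$ of scale factors, and its *size* is its number of nonzero entries. It answers a query with $\sum_j s_jy_jx_j$, so

$$\mathrm{MSE}(s)=\mathbb E\left[\frac{\big(\sum_j(s_j-1)y_jx_j\big)^2}{Y^2}\right].$$

An empty selection is answered exactly and contributes 0.

> **Problem: SAMP**
> **Input:** The relation, **W**, and an integer k ≥ 1.
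> **Output:** A sample of size at most k with the least MSE, denoted OPT(k).

The error of a randomized scheme is an average of such values, so OPT(k) is a lower bound for randomized schemes too.

## 4 THE ERROR OF AN ARBITRARY SAMPLE

The random denominator is the obstacle to an exact formula. We remove it with a standard identity for negative moments [7]. For t ≥ 0 define

$$Z_i(t)=\prod_j\left(1-p_{ij}+p_{ij}e^{-ty_j}\right),\qquad p_{ij}(t)=\frac{p_{ij}e^{-ty_j}}{1-p_{ij}+p_{ij}e^{-ty_j}}.$$

**Lemma 1:** For every sample, $\mathrm{MSE}(s)=(s-\mathbf 1)^TM(s-\mathbf 1)$. Here M = D + L, the matrix D is diagonal, and

$$D_j=y_j^2\sum_iw_i\int_0^\infty tZ_i(t)\,p_{ij}(t)(1-p_{ij}(t))\,dt,$$

$$L_{jl}=y_jy_l\sum_iw_i\int_0^\infty tZ_i(t)\,p_{ij}(t)\,p_{il}(t)\,dt.$$

The matrix L is positive semidefinite with nonnegative entries, and $M_{jj}\le D_j/(1-\delta)$.

**Proof:** Substitute $Y^{-2}=\int_0^\infty te^{-tY}dt$, noting that the numerator vanishes when Y = 0. Given i, multiplying the law of x by $e^{-tY}$ gives $Z_i(t)$ times the law of independent bits with means $p_{ij}(t)$. Under this law, the variance of $\sum_j(s_j-1)y_jx_j$ yields D and its squared mean yields L. The matrix L is a Gram matrix of nonnegative functions. The last claim follows from $1-p_{ij}(t)\ge1-\delta$. ■

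For large COUNT queries the denominator can simply be replaced by its mean. The next lemma extends Lemma 3 of [5] to all samples and gives a uniform rate.

**Lemma 2:** Consider one COUNT query with selection probabilities $p_j$, and let $\mu=\sum_jp_j$ and $z=s-\mathbf 1$. As μ → ∞, uniformly over relations, queries and samples,

$$\mathrm{MSE}(s)=\left(1+O\left(\sqrt{\tfrac{\log\mu}{\mu}}\right)\right)\frac{F}{\mu^2},\qquad F=\mathbb E(z\cdot x)^2=(z\cdot p)^2+\sum_jz_j^2p_j(1-p_j).$$

**Proof:** Discard records with $p_j=0$. At most $\mu/c_0$ remain, and $F\ge c_0\|z\|^2$. By Cauchy–Schwarz, $(z\cdot x)^2\le\mu F/c_0^2$ for every x.

Let $\theta=\sqrt{12\ln\mu/\mu}$. By the Chernoff bound, the event $|Y-\mu|>\theta\mu$ has probability at most $2\mu^{-4}$. Since Y ≥ 1 unless x = 0, this event contributes $O(F/\mu^3)$ to each of MSE(s) and $F/\mu^2$. Outside it, $Y^{-2}=(1+O(\theta))\mu^{-2}$. ■

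Suppose a stratified sample takes $k_r\ge1$ of the $n_r$ records in each fundamental region r. Then z·p = 0, and the $z_j^2$ in region r sum to $n_r^2/k_r-n_r$. This is the formula of [5] with a finite-population correction.

In Example 1, query i therefore has limiting error $(1-\delta)/(\delta k_i)$, and the average of the $1/k_i$ is at least q/k. The shared records with scale factor 1 + N/k also have z·p = 0, and their $z_j^2$ sum to $N^2/k+N$ over each query. This gives the two values claimed.

## 5 SOLUTION FOR SAMP

Our algorithm, SLIDE, has two steps. *Relaxation* allows records to be stored fractionally. *Rounding* moves storage between records until few fractions remain.

A record with $D_j=0$ is never selected and can be discarded. If k ≥ n we store everything. We therefore assume that all $D_j>0$ and that k < n.

### 5.1 Relaxation

For $u\in\mathbb R^n$ and $\pi\in[0,1]^n$, let $V(u,\pi)=\sum_jD_ju_j^2(1/\pi_j-1)$. We allow $\pi_j=0$ only if $u_j=0$, and then read $u_j^2/\pi_j$ as 0. By Lemma 1,

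$$G:=\mathrm{MSE}(u)+V(u,\pi)=(u-\mathbf 1)^TL(u-\mathbf 1)+\sum_jD_j\left(\frac{u_j^2}{\pi_j}-2u_j+1\right).\tag{2}$$

We give positive and negative scale factors separate budgets, so that rounding can respect the size bound exactly.

**Lemma 3:** In polynomial time we can find u, π and nonnegative integers $k_++k_-=k$ such that G ≤ (1+ε)OPT(k), $\pi_j=0$ exactly when $u_j=0$, and

$$\sum_{u_j>0}\pi_j\le k_+,\qquad\sum_{u_j<0}\pi_j\le k_-.$$

**Proof:** For each of the k + 1 splits, minimize the convex function

$$(u-\mathbf 1)^TL(u-\mathbf 1)+\sum_jD_j\left(\frac{(u_j^+)^2}{\pi_j^+}+\frac{(u_j^-)^2}{\pi_j^-}-2u_j+1\right),\qquad u=u^+-u^-,$$

over $u^\pm\ge0$ and $\pi^\pm\in[0,1]^n$ with $\sum_j\pi_j^\pm\le k_\pm$. Keep the best solution (Section 5.5 treats precision). For some split, the positive and negative parts of an optimal sample, with the indicators of their supports, are feasible and have value OPT(k).

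The objective equals

$$\mathrm{MSE}(u)+V(u^+,\pi^+)+V(u^-,\pi^-)+2\sum_jD_ju_j^+u_j^-.$$

Let $\pi_j$ be $\pi_j^+$, $\pi_j^-$ or 0 according to the sign of $u_j$. Since $|u_j|$ is at most the corresponding $u_j^\pm$, G is at most the objective. ■

A larger budget β′k, with β′ ≥ 1, is used by setting $\pi_j^{(\beta')}=\min(1,\beta'\pi_j)$. Comparing term by term,

$$V(u,\pi^{(\beta')})\le V(u,\pi)/\beta'.\tag{3}$$

### 5.2 Rounding

Rounding takes a parameter λ ≥ 1 and a starting point $\pi'\in[0,1]^n$ with the same support as u. Fix $v_j=u_j/\pi'_j$ on this support and $v_j=0$ elsewhere. A point $\xi\in[0,1]^n$ represents the sample $s(\xi)=(v_j\xi_j)_j$ and has potential

$$\Phi(\xi)=\mathrm{MSE}(s(\xi))+\lambda\sum_jD_jv_j^2\,\xi_j(1-\xi_j).$$

Record j is *fractional* if $0<\xi_j<1$. A nonzero vector h supported on fractional records is *admissible* if

$$\sum_jh_j/v_j=0\qquad\text{and}\qquad h^TMh\le\lambda\,h^TDh.$$

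**Lemma 4:** Given an admissible h, we can reduce the number of fractional records while preserving $\sum_j\xi_j$ and changing ξ only on the support of h. Any sample s reached from ξ = π′ by such steps satisfies

$$\mathrm{MSE}(s)\le\mathrm{MSE}(u)+\lambda V(u,\pi').$$

**Proof:** On the line $\xi_j+\tau h_j/v_j$, the potential is quadratic in τ with leading coefficient $h^TMh-\lambda h^TDh\le0$. So it does not increase at one of the two points where the line leaves the cube, and we move there. Finally, $\mathrm{MSE}(s(\xi))\le\Phi(\xi)$ and $\Phi(\pi')=\mathrm{MSE}(u)+\lambda V(u,\pi')$. ■

The size of s is at most $\sum_j\pi'_j$ plus the number of fractional records. If we start from $\pi^{(\beta')}$, then (3) gives

$$\mathrm{MSE}(s)\le\max(1,\lambda/\beta')\,(1+\varepsilon)\,\mathrm{OPT}(k).\tag{4}$$

It remains to find admissible vectors with λ small. We begin with moves on two records.

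**Lemma 5:** With λ = 1/(1−δ), rounding from $\pi^{(\beta')}$ can reach a sample of size at most $\lceil\beta'k_+\rceil+\lceil\beta'k_-\rceil$. This equals k if β′ = 1, and is always less than β′k + 2.

**Proof:** Let j and l be fractional with $v_jv_l>0$. Put $h_j=v_j$, $h_l=-v_l$, and h = 0 elsewhere. By Lemma 1,

$$h^TMh=M_{jj}v_j^2+M_{ll}v_l^2-2M_{jl}v_jv_l\le\lambda\,h^TDh.$$

These steps preserve the total of ξ within each sign class, and they end with at most one fractional record per class. ■

When γ > 0 we can do better. The selection probabilities have a common component, and a move on many records can cancel it.

**Lemma 6:** Let γ > 0 and λ > ρ. There is a constant m = m(δ,γ,λ) such that any m fractional records whose values $y_j$ are within a factor 2 of one another support an admissible vector.

**Proof:** Put κ = ρ − 1 and $c=(\delta\sigma_\gamma+\gamma\sigma_\delta)/(\sigma_\delta+\sigma_\gamma)$. By (1),

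$$(p-c)^2=\kappa\,p(1-p)\qquad\text{for both }p=\delta\text{ and }p=\gamma.\tag{5}$$

Choose $0<\theta\le c_0/2$ so small that $\kappa':=(\kappa c_0+3\theta)/(c_0-\theta)<\lambda-1$. Let J be the set of m records and $\bar y$ their largest value. Put $t_0=\theta/\bar y$ and $A_i=\int_0^{t_0}tZ_i(t)\,dt$.

*Small t.* The derivative of $p_{ij}(t)$ is $-y_jp_{ij}(t)(1-p_{ij}(t))$. Hence $|p_{ij}(t)-p_{ij}|\le\theta$ for j ∈ J and $t\le t_0$, and so

$$D_j\ge y_j^2\sum_iw_iA_i\big(p_{ij}(1-p_{ij})-\theta\big).\tag{6}$$

*Large t.* For $t\le t_0$ we have $-(\ln Z_i)'(t)=\sum_jy_jp_{ij}(t)\ge m\bar y\gamma/4$. Therefore $Z_i(t_0)\le e^{-m\gamma\theta/8}Z_i(t_0/2)$. Since $Z_i$ is decreasing, $A_i\ge Z_i(t_0/2)\,\theta^2/(8\bar y^2)$. For j ∈ J we also have $p_{ij}(t)^2\le e^{-t\bar y}/(1-\delta)^2$. Together these give

$$\int_{t_0}^\infty tZ_i(t)\,p_{ij}(t)^2\,dt\le\frac{Z_i(t_0)}{(1-\delta)^2\bar y^2}\le\frac{8e^{-m\gamma\theta/8}}{(1-\delta)^2\theta^2}\,A_i\le\theta A_i\tag{7}$$

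once m is large enough.

*Centering.* Define a positive semidefinite matrix L′ on J by the formula for L, with every $p_{ij}(t)$ replaced by $p_{ij}(t)-c$ when $t\le t_0$. If h is supported on J and $\sum_jy_jh_j=0$, then $h^TLh=h^TL'h$. By (5) and (7), followed by (6),

$$L'_{jj}\le y_j^2\sum_iw_iA_i\big(\kappa\,p_{ij}(1-p_{ij})+3\theta\big)\le\kappa'D_j.$$

Thus $D^{-1/2}L'D^{-1/2}$, taken on J, has trace at most κ′m. The conditions $\sum_jy_jh_j=0$ and $\sum_jh_j/v_j=0$ leave a subspace of dimension at least m − 2. Averaging over a basis of this subspace that is orthonormal with respect to D, we find h ≠ 0 in it with

$$h^TLh\le\frac{\kappa'm}{m-2}\,h^TDh.$$

For m large the coefficient is less than λ − 1, so h is admissible. ■

### 5.3 Solution for COUNT Aggregate

**Theorem 1:** Fix 0 ≤ γ ≤ ½ ≤ δ < 1, α > 1 and β ≥ 1 with αβ > ρ. For every COUNT workload and every k, we can find in deterministic polynomial time a sample of size at most βk with MSE at most α·OPT(k).

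**Proof:** If min(k, n−k) is bounded by a constant, we try all supports of size k and solve a least-squares problem on each. So assume that k and n − k exceed a suitable constant. We take ε sufficiently small throughout.

*Case A (γ = 0).* Here ρ = 1/(1−δ). If β = 1, take β′ = 1. Otherwise take 1 ≤ β′ < β with αβ′ > ρ, so that β′k + 2 ≤ βk for large k. Lemma 5 and (4) give the result.

*Case B (γ > 0).* Choose ρ < λ < αβ, take m from Lemma 6, and assume k > 2m. Start from $\pi'=(1-m/k)\,\pi^{(\beta)}$, whose total is at most βk − m. Round until fewer than m fractional records remain. The size is then at most βk. By (3),

$$V(u,\pi')\le\frac{V(u,\pi)}{\beta}+\frac{2m}{k}\sum_j\frac{D_ju_j^2}{\pi_j}.\tag{8}$$

To bound the last sum, put $e_j=u_j^2/\pi_j-2u_j+1$. Completing squares gives $e_j\ge1-\pi_j$ and $u_j^2/\pi_j\le2e_j+2$. By (2), $G\ge\sum_jD_je_j$. Hence

$$G\ge(n-k)\min_jD_j,\qquad\sum_jD_ju_j^2/\pi_j\le2G+2n\max_jD_j.$$

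For COUNT with γ > 0, every $p_{ij}(t)(1-p_{ij}(t))$ lies between $c_0e^{-t}$ and $e^{-t}/(1-\delta)^2$. So $\max_jD_j=O(\min_jD_j)$, and the last term of (8) is $O\big(Gn/(k(n-k))\big)$. Lemma 4 now gives

$$\mathrm{MSE}(s)\le\left(\max(1,\lambda/\beta)+O\left(\frac1k+\frac1{n-k}\right)\right)(1+\varepsilon)\,\mathrm{OPT}(k).$$

Since max(1, λ/β) < α, this suffices. ■

When there are few queries, a few additional records remove the factor ρ altogether (compare [3]).

**Corollary 1:** For a COUNT workload of q queries, we can find in polynomial time a sample of size at most k + q + 1 with MSE at most (1+ε)OPT(k).

**Proof:** The function $p_{ij}(t)$ depends on j only through whether $j\in Q_i$. So $h^TLh=0$ whenever h sums to zero over the relation and over each $Q_i$. With λ = 1, any q + 3 fractional records therefore support an admissible vector. Rounding from π leaves at most q + 2 fractional records. If any remain, at most k − 1 coordinates equal 1. ■

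### 5.4 Solution for SUM Aggregate

Lemmas 1 and 3–6 allow arbitrary positive values. We therefore need no assumption that the values within a region are nearly equal.

**Theorem 2:** Fix 0 ≤ γ ≤ ½ ≤ δ < 1. For every SUM workload over a positive column and every k, each of the following can be found in deterministic polynomial time.

(a) For fixed ε > 0, a sample of size at most k with MSE at most (1/(1−δ) + ε)OPT(k).

(b) For fixed α > 1 and β ≥ 1 with αβ > ρ, a sample of size at most $\beta k+O(1+\log(y_{\max}/y_{\min}))$ with MSE at most α·OPT(k).

**Proof:** Part (a) follows from Lemma 5 and (4) with β′ = 1. Part (b) for γ = 0 follows from them with β′ = β.

For γ > 0, choose ρ < λ < αβ. Split the records into $1+\lfloor\log_2(y_{\max}/y_{\min})\rfloor$ buckets, each with values within a factor 2. Round from $\pi^{(\beta)}$ by Lemma 6 until every bucket has fewer than m fractional records, and apply (4). ■

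### 5.5 Pragmatic Issues

*Computing the matrices.* Each integral in Lemma 1 has the form $\int t\,g(t)\,dt$, where g is nonincreasing and

$$g(0)\,e^{-3t\sum_jy_j}\le g(t)\le g(0)\,e^{-ty_{\min}}/(1-\delta).$$

A geometric grid of polynomial size therefore evaluates it to relative error ε(1−δ)/n. Since $L_{jl}\le\sqrt{D_jD_l}/(1-\delta)$, these errors change $h^TLh$ by at most $\varepsilon h^TDh$. Adding 2εD to the computed L restores semidefiniteness. The preceding arguments then hold with λ and the MSE perturbed by factors 1 + O(ε), which the slack in each statement absorbs.

*Solving the relaxation.* The objective in Lemma 3 is at least $D_j\big((u_j^+-1)^2+(u_j^-)^2\big)$, and its minimum is at most MSE(0) ≤ 1. So the variables lie in a box of polynomial bit length. As $\mathrm{OPT}(k)\ge\min_jD_j$, additive accuracy $\varepsilon\min_jD_j$ suffices. We drop the variables of a sign whose budget is zero, and impose an exponentially small lower bound on the remaining $\pi_j^\pm$. Mixing with a uniform vector shows that this costs less than the required accuracy. The objective is then Lipschitz, and the ellipsoid method [12] applies.

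*Rounding.* An admissible vector is found by diagonalizing the rational form M − λD on a rational hyperplane. Its entries do not depend on the values of ξ, so bit lengths grow only additively over the at most n steps.

### 5.6 Putting it All Together

> 1. Compute D and L (Lemma 1).
> 2. Solve the k + 1 convex programs and keep the best (Lemma 3).
> 3. Scale π to the available storage, as in the proof of Theorem 1 or 2.
> 4. Apply admissible moves while Lemma 5 or Lemma 6 supplies one.
> 5. Store each record with $\xi_j>0$, with scale factor $v_j\xi_j$.
>
> **Figure 1. Algorithm SLIDE** (apart from the cases solved by enumeration).

## 6 HARDNESS OF IMPROVING THE SOLUTION

**Theorem 3:** Fix 0 ≤ γ ≤ ½ ≤ δ < 1 and α, β ≥ 1 with αβ < ρ. Unless P = NP, no polynomial-time algorithm returns, for every COUNT workload and every k, a sample of size at most βk with MSE at most α·OPT(k).

A sample errs for two reasons: the noise of lifting, and its imbalance across the workload queries. We build instances in which it is NP-hard to tell whether the imbalance can be almost eliminated or is always as large as under independent sampling. These instances have arbitrarily large k, so the theorem also excludes size βk + O(1). Hence the constant ρ in Theorem 2(b) is optimal as well.

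### 6.1 Label Cover

An instance of Label Cover is a bipartite multigraph on A ∪ B with a map $P_e:\Sigma_B\to\Sigma_A$ for each edge e = (a,b). A labeling satisfies e if $P_e$ sends the label of b to the label of a. The *value* is the largest fraction of edges that a labeling satisfies. We use the following consequence of the PCP and parallel repetition theorems [2,17]; see [9] for the regular form.

> For every η > 0 there are alphabets for which it is NP-hard to distinguish value 1 from value at most η, even when the vertices on each side have equal degrees.

Replacing the vertices of one side by equally many copies preserves the value. So we may assume that |A| = |B| = N is as large as we wish. The graph is then d-regular for some d, and its edges split into d perfect matchings.

For 0 < φ < 1 put $\nu=\gamma+(\delta-\gamma)\varphi$ and $\bar\sigma^2=\varphi\sigma_\delta^2+(1-\varphi)\sigma_\gamma^2$. The law of total variance gives

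$$\nu(1-\nu)=\bar\sigma^2+(\delta-\gamma)^2\varphi(1-\varphi).\tag{9}$$

Therefore

$$\frac{\nu(1-\nu)}{\bar\sigma^2}=1+\frac{(\delta-\gamma)^2}{\sigma_\delta^2/(1-\varphi)+\sigma_\gamma^2/\varphi},$$

which tends to ρ as $\varphi\to\sigma_\gamma/(\sigma_\delta+\sigma_\gamma)$. Fix φ = r/T, with T prime, for which this ratio exceeds αβ. Let ε > 0 be a small constant, and set $\ell=\lceil2\beta T/\varepsilon^2\rceil$ and $\eta=\varepsilon^2/(2T^2\ell^2)$.

### 6.2 Core Records

There are k = TN *blocks* (i,b), with $i\in\mathbb Z_T$ and b ∈ B. Each block contains one *core record* (i,b,ω) for every $\omega\in\Sigma_B$. Let $I=\{0,\dots,r-1\}\subset\mathbb Z_T$. We draw a set H of core records by one of two tests. In both, ψ is a random function with uniform, pairwise independent values in $\mathbb Z_T$.

- **Matching test** (probability 1 − ε). For each i, independently choose one of the d matchings uniformly. It attaches each block (i,b) to a vertex a through an edge e. The T blocks attached to a form a *group*. Give record (i,b,ω) the *key* $(a,P_e(\omega))$, and put it in H if i + ψ(key) ∈ I.
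- **Block test** (probability ε). Put the whole block (i,b) in H if ψ(i,b) ∈ I.

Encoding the arguments of ψ as vectors over $\mathbb Z_T$ and taking ψ affine, we obtain polynomially many outcomes. Given the test and the matchings, each core record lies in H with probability φ. For a real vector z, the variance of $z(H)=\sum_{j\in H}z_j$ is therefore the average of its conditional variances.

**Lemma 7:** (a) If the value is 1, some set S of k core records has $\mathrm{Var}\,|S\cap H|=\varepsilon\varphi(1-\varphi)k$.

(b) Suppose the value is at most η. Let z be a real vector on the core records with $k_1\le\beta k$ nonzero entries and total ζ. Then

$$\mathrm{Var}\,z(H)\ge\varphi(1-\varphi)\,\zeta^2/K_1,\qquad K_1=k_1/(1-\varepsilon)+\varepsilon k.$$

**Proof:** (a) From each block take the record named by a satisfying labeling. In the matching test, the T records chosen from a group share one key, so exactly r of them lie in H. In the block test the variance is φ(1−φ)k.

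(b) Assume $k_1>0$. The *list* of a block is the set of labels on which z is nonzero. A block is *heavy* if its list has more than ℓ labels. A group is *bad* if it contains a heavy block, or if two of its blocks have nonzero records with the same key. At most βk/ℓ blocks are heavy, so they spoil at most a fraction βT/ℓ of the groups.

Fix i ≠ i′ and choose a ∈ A uniformly. The edges that attach blocks i and i′ to a are independent uniform edges at a. Let χ be the probability that neither block is heavy and that they have nonzero records with the same key.

Consider the following labeling, in which empty or heavy lists yield arbitrary labels. Each b takes a random member of the list of (i,b). Each a picks a random edge e′ = (a,b′) and applies $P_{e'}$ to a random member of the list of (i′,b′). In expectation this satisfies at least a fraction $\chi/\ell^2$ of the edges, so $\chi\le\ell^2\eta$. The expected fraction of bad groups is thus at most

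$$\beta T/\ell+T^2\ell^2\eta\le\varepsilon^2.$$

Let $\zeta_g$ be the total of z over the good groups. Given the matchings, the contributions of different keys to z(H) are pairwise independent. A key in a good group has all its nonzero records in one block, so it contributes variance φ(1−φ) times the square of its total. At most $k_1$ keys have nonzero total. By Cauchy–Schwarz, the conditional variance is at least $\varphi(1-\varphi)\zeta_g^2/k_1$.

Let U be the sum of the squared block totals. The block test has variance φ(1−φ)U. Hence

$$\mathrm{Var}\,z(H)\ge\varphi(1-\varphi)\left(\frac{1-\varepsilon}{k_1}\,\mathbb E\zeta_g^2+\varepsilon U\right).\tag{10}$$

On average at most ε²k blocks lie in bad groups, so $\mathbb E(\zeta-\zeta_g)^2\le\varepsilon^2kU$. Thus $|\zeta|\le(\mathbb E\zeta_g^2)^{1/2}+\varepsilon\sqrt{kU}$. By Cauchy–Schwarz again, ζ² is at most $K_1$ times the bracket in (10). ■

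### 6.3 The Workload

For every outcome H, create ⌈βk/ε⌉ queries that share its probability equally. Each consists of H and fresh *padding records* that belong to no other query. Pad so that every query has exactly $k|\Sigma_B|+k^2$ records. The construction has polynomial size, and all lifted queries have the same expected count $\mu\ge k^2/2$.

**Proof of Theorem 3:** For a sample s, put z = s/μ and $\mathcal E(s)=\mathbb E(z\cdot x-1)^2$. Lemma 2 gives $\mathrm{MSE}(s)=(1+o(1))\,\mathbb E(z\cdot x-Y/\mu)^2$. Also $\mathbb E(Y/\mu-1)^2\le1/\mu$. So, uniformly in s as k → ∞,

$$\sqrt{\mathrm{MSE}(s)}=(1+o(1))\sqrt{\mathcal E(s)}+O(1/k).\tag{11}$$

*Value 1.* Put z = 1/(νk) on the set S of Lemma 7(a), and z = 0 elsewhere. Then z·x has mean 1, and

$$\mathcal E(s)=\bar\sigma^2\|z\|^2+(\delta-\gamma)^2\,\mathrm{Var}\,z(H)\le\frac{\bar\sigma^2+\varepsilon}{\nu^2k}.\tag{12}$$

*Value at most η.* Let s use $k_1$ core records and $k_0$ padding records, where $k_0+k_1\le\beta k$. Let ζ and $\zeta_0$ be the corresponding totals of z.

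For each outcome H, at least a fraction 1 − ε of its queries contain no sampled padding record. Hence $\mathcal E(s)\ge(1-\varepsilon)\,\mathbb E(X-1)^2$, where X is the value of z·x when records in H are selected with probability δ and all other sampled records with probability γ. Its mean is $\nu\zeta+\gamma\zeta_0$. By Cauchy–Schwarz, Lemma 7(b) and (9),

$$\mathrm{Var}X=\bar\sigma^2\sum_{\rm core}z_j^2+(\delta-\gamma)^2\,\mathrm{Var}\,z(H)+\sigma_\gamma^2\sum_{\rm padding}z_j^2\ \ge\ \frac{\nu(1-\nu)\zeta^2}{K_1}+\frac{\gamma(1-\gamma)\zeta_0^2}{k_0},$$

where the last term is omitted if $k_0=0$. Since γ ≤ ν, another application of Cauchy–Schwarz gives

$$(\mathbb EX)^2\le\left(\frac{K_1\nu}{1-\nu}+\frac{k_0\gamma}{1-\gamma}\right)\mathrm{Var}X\le\Gamma\,\mathrm{Var}X,\qquad\Gamma=\left(\frac{\beta}{1-\varepsilon}+\varepsilon\right)\frac{k\nu}{1-\nu}.$$

The minimum over real f of $(f-1)^2+f^2/\Gamma$ is 1/(1+Γ). Therefore

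$$\mathcal E(s)\ge\frac{1-\varepsilon}{1+\Gamma}.\tag{13}$$

The bounds (12) and (13) are both of order 1/k, so by (11) they transfer to the MSE up to factors 1 + o(1). As k → ∞ and then ε → 0, the ratio of (13) to (12) tends to $\nu(1-\nu)/(\beta\bar\sigma^2)>\alpha$. Since $\mathcal E(s)$ is computable exactly in polynomial time, an algorithm as in the theorem would distinguish the two cases of Label Cover. ■

## 7 SUMMARY

For lifted COUNT workloads with δ < 1, the polynomial-time trade-off between error α and storage β has its boundary at αβ = ρ, unless P = NP. The guarantee holds against every sample of k scaled records, for any number of queries and regions. It extends to SUM over positive values with logarithmically many additional records.

We do not decide the boundary case αβ = ρ. For SUM with γ > 0 and no additional records, we only place the threshold between ρ and 1/(1−δ). Like the deterministic algorithm FIXED of [5], SLIDE may be biased on an individual query and provides no per-query confidence interval. We have not evaluated it experimentally.

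## 8 REFERENCES

[1] Ageev A., Sviridenko M. Pipage Rounding: A New Method of Constructing Algorithms with Proven Performance Guarantee. J. Combinatorial Optimization, 8, 2004.

[2] Arora S., Lund C., Motwani R., Sudan M., Szegedy M. Proof Verification and the Hardness of Approximation Problems. J. ACM, 45(3), 1998.

[3] Askari A., d'Aspremont A., El Ghaoui L. Approximation Bounds for Sparse Programs. arXiv:2102.06742.

[4] Axiotis K., Sviridenko M. Sparse Convex Optimization via Adaptively Regularized Hard Thresholding. JMLR, 22, 2021.

[5] Chaudhuri S., Das G., Narasayya V. A Robust, Optimization-Based Approach for Approximate Answering of Aggregate Queries. Proc. of ACM SIGMOD, 2001.

[6] Chaudhuri S., Das G., Narasayya V. Optimized Stratified Sampling for Approximate Query Processing. ACM TODS, 32(2), 2007.

[7] Cressie N., Davis A., Folks J., Policello G. The Moment-Generating Function and Negative Integer Moments. The American Statistician, 35(3), 1981.

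[8] Deville J.-C., Tillé Y. Efficient Balanced Sampling: The Cube Method. Biometrika, 91(4), 2004.

[9] Feige U. A Threshold of ln n for Approximating Set Cover. J. ACM, 45(4), 1998.

[10] Foster D., Karloff H., Thaler J. Variable Selection is Hard. Proc. of COLT, 2015.

[11] Godambe V., Joshi V. Admissibility and Bayes Estimation in Sampling Finite Populations, I. Annals of Mathematical Statistics, 36, 1965.

[12] Grötschel M., Lovász L., Schrijver A. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.

[13] Liberty E., Lang K., Shmakov K. Stratified Sampling Meets Machine Learning. Proc. of ICML, 2016.

[14] Lin H., Mirrokni V., Woodruff D. The Condition-Number Barrier in Sparse Least Squares. arXiv:2608.02588.

[15] Nguyen T. et al. Random Sampling for Group-By Queries. Proc. of IEEE ICDE, 2020.

[16] Pilanci M., Wainwright M., El Ghaoui L. Sparse Learning via Boolean Relaxations. Mathematical Programming, 151(1), 2015.

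[17] Raz R. A Parallel Repetition Theorem. SIAM J. Computing, 27(3), 1998.

[18] Xie W., Deng X. Scalable Algorithms for the Sparse Ridge Regression. arXiv:1806.03756.

[19] Yi S., Li Y. Relax-and-Sparsify Approximation Algorithms for Sparse Ridge Regression. arXiv:2611.19738.
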